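# Dynamic pricing competition among single-unit sellers with arbitrary private information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ sellers, each holding one perishable unit, who quote prices over a finite horizon to a random stream of buyers with a common reservation price. We ask how much they can earn when they may have any private information, including advice from a common pricing service. Sellers observe past demand and transactions, but not their rivals' rejected quotes.

When at most one buyer arrives per period, we give an exact variational formula for the supremum of average profit over all information structures and equilibria. It yields, in closed form, the minimum revenue of $K$ sequential first-price auctions with announced winning bids, $N>K$ unit-demand bidders and a bounded pure common value. The case $K=1$ is due to Bergemann, Brooks and Morris.

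For nonconstant i.i.d. demand with a finite fourth moment and no salvage value, average profit exceeds the option value of waiting by at most $O(\log N/\sqrt N)$. The bound is uniform in the horizon, discount factor, information structure and equilibrium. Its order is attained in a sequence of Bernoulli markets whose option value tends to half the reservation price. In the same markets, profit can approach the full reservation price if rejected quotes are published, or if prices cannot be revised.

## 1 Introduction

Many revenue management markets consist of small sellers with one item and a deadline, such as a host with one room or a reseller with one ticket. Sun [19] and Fadavi [12] model these markets as dynamic Bertrand–Edgeworth games. In their equilibria each seller earns its *option value*, the profit from waiting until all rivals have sold and then charging the reservation price.

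That prediction assumes that all sellers know the same things. In practice they have different forecasts, and many take advice from the same software. An analyst rarely knows who knows what. The prediction is therefore useful only to the extent that it survives other assumptions about information.

We examine it under all such assumptions at once. The answer depends on the rules of the market. Consider undiscounted Bernoulli demand whose expected total matches supply, and set the reservation price to 1. As $N$ grows, the option value $V$ tends to $1/2$, and we prove the following.

| Market rule | Supremum of equilibrium profit per seller |
|---|---|
| Prices are fixed for the whole horizon | tends to $1$ |
| Prices are revised and all quotes are published | tends to $1$ |
| Prices are revised and rejected quotes stay private | $V+\Theta(\log N/\sqrt N)$ |

The last line rests on a feature of single-unit sellers. One who undercuts successfully leaves the market, and one who undercuts unsuccessfully is not seen. Neither can be punished. We turn this observation into a bound on profit, and show that the bound is exact whenever buyers arrive one at a time.

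Section 2 reviews earlier work. Section 3 gives the model and the results, and Section 4 proves them. Section 5 evaluates the formulas, and Section 6 concludes.

## 2 Related Literature

### 2.1 Static Models

Bergemann and Morris [8] developed the study of predictions that hold for every information structure. The closest work to ours is by Bergemann, Brooks and Morris, who found the minimum revenue of one first-price auction [6] and the highest equilibrium prices in a one-shot search market [7].

We borrow three things from them. The first is to test an equilibrium against the deviation that lowers every price above a level $x$ to $x$. The second is the common-value equilibrium of [6], restated in Lemma 2. The third is the construction of [7], which we adapt for the fixed-price benchmark in Proposition 7.

Du [10] designs mechanisms with good revenue guarantees, and Zhang [20] studies first-price guarantees under coarse equilibria. Anderson and Holmberg [1] analyze one-shot multi-unit auctions with unit demand and an uncertain quantity.

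### 2.2 Dynamic Models

Dudey [11] and Martínez-de-Albéniz and Talluri [14] solve dynamic price competition with fixed capacities and one buyer at a time. Sun [19] allows a random number of buyers per period and single-unit sellers, and Fadavi [12] adds a deadline. These papers assume symmetric information.

Milgrom and Weber [16] study sequential auctions under a specified model of signals. Makris and Renou [13] characterize, through obedience constraints, the outcomes that information can induce in general multistage games.

Several of our tools have precedents. Square-root bounds on the gains from gradually revealed information go back to Mertens and Zamir [15]; see also De Meyer [9]. Our variational problem is a causal transport problem in the sense of [2], and its threshold solution is a discrete relative of the barriers in [4]. That published bids help a cartel is Stigler's observation [18]. That a small choice of continuation equilibria can support cooperation before a deadline is due to Benoît and Krishna [5].

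Our contribution is to solve the problem of [6] over many rounds, where prices leak information and continuation values are endogenous. The main step is a one-period inequality that can be multiplied along the path of play. To our knowledge, neither the resulting exact bounds nor the uniform competitive limit was known.

## 3 Methodology

We first state a bound that holds for every demand process. We then treat binary demand, general demand, and two changes in the market rules.

### 3.1 The Model and Notation

There are $N\ge2$ sellers and periods $t=1,\dots,T$. All amounts are present values. We use the following notation.

- $v_t=\delta^{t-1}$: the reservation price in period $t$, where $0<\delta\le1$.
- $c=v_{T+1}\in[0,v_T]$: the common, possibly random, salvage value of an unsold unit.
- $D_t$: the number of buyers in period $t$, with $S_t=D_1+\dots+D_t$ and $Q_r=P(S_T\ge r)$.
- $\tau_r$: the period in which buyer $r$ arrives, or $T+1$ if $S_T<r$.
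- $n_t=(N-S_{t-1})^+$: the number of active sellers.
- $k_t=\min(D_t,n_t)$: the number of sales, with $\kappa_t=k_t/n_t$ and $0/0=0$.

The law of $(D_1,\dots,D_T,c)$ is arbitrary unless stated otherwise. In period $t$ the active sellers simultaneously quote prices in $[0,v_t]$. The $k_t$ lowest quotes are accepted, and ties are broken by an independent random priority order. Buyers do not wait. The *public record* lists past demands, who sold, and at what prices.

**Definition 1.** An *information structure* consists of a random element $\omega$ that determines $(D_1,\dots,D_T,c)$ with the given law, together with a private signal for each seller in each period. Each signal is an arbitrary measurable function of $\omega$ and the public record.

Sellers remember their signals and their own quotes, and may randomize. Equilibrium means Bayes–Nash equilibrium, so our upper bounds apply to every refinement. The equilibria we construct are also sequentially rational after every history.

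Let $\Pi$ be the expected profit in an equilibrium, averaged over sellers. Let $\overline\Pi$ be its supremum over all information structures and equilibria. The option value is
$$V=E[v_{\tau_N}].$$
For i.i.d. demand and $c=0$, this is the option value of [12].

A seller who always quotes $v_t$ receives at least $v_{\tau_N}$, so $\Pi\ge V$. If demand and $c$ are disclosed in advance, it is an equilibrium for everyone to quote $v_{\tau_N}$, since a higher quote cannot be accepted before $\tau_N$. We call this the *full disclosure equilibrium*. It gives $\Pi=V$. Public lotteries over information structures then attain every value in $[V,\overline\Pi)$, so the task is to find $\overline\Pi$.

The option value satisfies
$$1-V=\sum_{t=1}^T E\big[(v_t-v_{t+1})\mathbf 1\{S_t<N\}\big].\tag{1}$$
The next lemma shows that any equilibrium satisfies a reweighted version of this identity.

**Lemma 1.** *For every information structure and equilibrium there are a filtration $(\mathcal G_t)$, with $D_1,\dots,D_{t-1}$ measurable in $\mathcal G_t$, and $\mathcal G_{t+1}$-measurable variables $H_t\ge0$ such that*
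$$E[H_t-\kappa_t\mid\mathcal G_t]=0,\qquad E[(H_t-\kappa_t)^2\mid\mathcal G_t]=E[\kappa_t^2\mid\mathcal G_t],\tag{2}$$
*and*
$$1-\Pi\ \ge\ \sum_{t=1}^T E\big[(v_t-v_{t+1})\Lambda_t\big],\qquad \Lambda_t=\prod_{u\le t}(1-\kappa_u)e^{H_u}.\tag{3}$$

### 3.2 Binary Demand

Demand is *binary* if every $D_t$ is 0 or 1. Any dependence across periods is allowed.

Let $Y_1>\dots>Y_N$ be the order statistics of $N$ independent uniform variables on $(0,1)$, and put $Y_0=1$. Let $Y'_1>\dots>Y'_{N-1}$ be those of $N-1$ such variables. We use the classical fact that the ratios $R_r=Y_r/Y_{r-1}$ are independent, with $P(R_r\le x)=x^{N-r+1}$ on $[0,1]$; see [3].

**Definition 2.** A coupling of $(D_1,\dots,D_T,c)$ with $(Y_1,\dots,Y_N)$ is *admissible* if, for every $r<N$, the ratio $R_r$ is independent of $(\tau_1,\dots,\tau_r,R_1,\dots,R_{r-1})$.

One may think of $R_r$ as the news carried by the price of sale $r$. It may concern later demand, but it cannot be predicted before that sale.

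**Lemma 2** (after [6]). *Suppose $n\ge2$ sellers compete for one buyer with reservation price $v$, and all who fail to sell receive the same random amount $W\in[0,v]$. There are an information structure and an equilibrium in which each seller expects*
$$\Psi_n(W)=\max E\Big[\frac{n-1}{nR}\,W\Big],$$
*where the maximum is over couplings of $W$ with a variable $R$ satisfying $P(R\le x)=x^n$.*

**Proposition 1.** *For binary demand, put $J=\min(S_T,N-1)$. Then*
$$\overline\Pi=\sup_{\text{admissible couplings}}E\Big[\frac{N-J}{N\,Y_J}\;v_{\tau_N}\Big].\tag{4}$$

Strategies and beliefs no longer appear in (4). We solve it explicitly in two cases. In the first, the uncertainty concerns how long demand will last.

**Proposition 2.** *Let demand be binary, $\delta=1$, $c=0$ and $Q_N>0$. Define $1\ge b_1\ge\dots\ge b_{N-1}$ successively by*
$$Q_1\,P(Y_1\le b_1,\dots,Y_r\le b_r)=Q_{r+1}.$$
*Then*
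$$\overline\Pi\le Q_1\,P(Y'_1\le b_1,\dots,Y'_{N-1}\le b_{N-1}).$$
*If the buyers arrive in the consecutive periods $1,\dots,S_T$, this bound is attained.*

In the second case, demand is known and the salvage value is uncertain. Reversing the direction of prices gives a standard auction.

**Proposition 3.** *Let $K$ identical objects be sold in $K$ successive first-price auctions to $N>K$ bidders. Each bidder wants one object and leaves after winning. All have the same unknown value $w\in[0,1]$, bids lie in $[0,1]$, and there is no discounting. After each round the winner and the winning bid are announced, but the losing bids are not.*

*Let $f$ be nondecreasing and such that $f(Y_K)$ has the law of $w$. The minimum expected revenue over all information structures and equilibria is*
$$K\,E[f(Y_{K+1})].$$

For $K=1$ this is the pure common value theorem of [6].

### 3.3 General Demand Model

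We now allow several buyers per period. The first bound permits any correlation over time.

**Proposition 4.** *Let $c=0$ and $D_t\le B$ for all $t$. For every integer $m\ge1$,*
$$\overline\Pi-V\ \le\ \max_{t\le T}P(N-m<S_t<N)+2\sqrt{B/m}.$$

Thus, when buyers come in small groups, information can matter only if cumulative demand is likely to fall just short of supply. For independent demand we obtain the sharp order.

Fix $a\in(0,1)$. The *balanced market* of size $N$ has $\delta=1$, $c=0$, $T=\lceil N/a\rceil$, and i.i.d. binary demand with $P(D_t=1)=a$. Its option value tends to $1/2$ by the central limit theorem.

**Proposition 5.** *Let $c=0$, and let the $D_t$ be i.i.d. and nonconstant with a finite fourth moment. There is a constant $C$, depending only on the law of $D_1$, such that for all $N\ge2$, $T$ and $\delta$,*
$$\overline\Pi-V\le C\,\frac{\log N}{\sqrt N}.$$
*In the balanced markets, $\overline\Pi-V\ge\varepsilon\log N/\sqrt N$ for some $\varepsilon>0$ and all large $N$.*

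### 3.4 Public Quotes and Fixed Prices

The competitive limit needs both the privacy of rejected quotes and the ability to revise prices.

**Proposition 6.** *Suppose that the public record, on which signals and strategies may depend, also lists all rejected quotes. Then $\overline\Pi\to1$ in the balanced markets.*

Without discounting, a market in which each seller keeps one price throughout is a one-period market whose demand is the total demand.

**Proposition 7.** *If $T=1$ and $c=0$, then $\overline\Pi=(Q_1Q_2\cdots Q_N)^{1/N}$. In particular, $\overline\Pi\to1$ in the balanced markets when prices cannot be revised.*

## 4 Appendix

### A.1 Proof of Lemma 1

Let $\pi_i$ be the realized payoff of seller $i$. Let $\mathcal F_t$ be generated by the record before period $t$, with $c$ added to $\mathcal F_{T+1}$. Let $\Pi_t$ be the conditional expectation, given $\mathcal F_t$, of the average of $\pi_i$ over the active sellers. If there are none, put $\Pi_t=v_t$ and $H_t=0$. Then $\Pi_1=\Pi$, $0\le\Pi_t\le v_t$ and $\Pi_{T+1}=c$.

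Fix $t$ and work on $\{n_t\ge1\}$. Drop the index $t$ from $v,n,k,\kappa$, and write $W=\Pi_{t+1}$. Let $y$ be the highest accepted quote in period $t$, with $y=-1$ if there is no buyer.

*Step 1: a deviation.* Take $x\in(0,v)$ with $P(y=x)=0$, and an event in $\mathcal F_t$. On that event, let seller $i$ replace its intended quote $p_i$ by $\min(p_i,x)$. If it does not sell, it continues as though it had quoted $p_i$.

Suppose $p_i>x$. If $y>x$, fewer than $k$ of the original quotes are at most $x$, so $i$ now sells at $x$. If $y<x$, then $i$ does not sell at either quote. In that case the record, all later signals and all later play are unchanged.

The deviation is unprofitable on every event in $\mathcal F_t$. Summing over active sellers gives
$$E\Big[\mathbf 1\{y>x\}\sum_{i:\,p_i>x}(\pi_i-x)\ \Big|\ \mathcal F_t\Big]\ge0.$$
On $\{y>x\}$, those who sell in period $t$ contribute at most $k(y-x)$. All the other $n-k$ sellers appear in the sum. Conditioning on $\mathcal F_{t+1}$ and dividing by $n$ yields
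$$E\big[(\kappa y+(1-\kappa)W-x)\mathbf 1\{y>x\}\mid\mathcal F_t\big]\ge0.\tag{5}$$

In Steps 2 and 3 we work under a regular conditional law given $\mathcal F_t$. Almost surely, (5) holds for a countable dense set of $x$. By one-sided limits it holds for all $x\in(0,v]$, both as written and with $\{y\ge x\}$ in place of $\{y>x\}$.

*Step 2: ranking the price.* Let $\eta_1,\dots,\eta_T$ be uniform and independent of each other and of the game. Let $U$ be the value of $P(y>z)+\eta_tP(y=z)$ at $z=y$. Then $U$ is uniform, and $y=y(U)$ for a nonincreasing quantile function $y(\cdot)$. Define
$$\Gamma(s)=E\big[\big(\kappa(v-y)+(1-\kappa)(v-W)\big)\mathbf 1\{U\le s\}\big]\ge0.$$

Averaging $\mathbf 1\{U\le s\}$ over $\eta_t$ gives a convex combination of $\mathbf 1\{y>y(s)\}$ and $\mathbf 1\{y\ge y(s)\}$. Hence, when $y(s)>0$, inequality (5) gives
$$\Gamma(s)\le s\,(v-y(s)).\tag{6}$$
When $y(s)\le0$, (6) holds because $\kappa y+(1-\kappa)W\ge0$. Since no accepted quote exceeds $y$, we also have $v-\Pi_t\ge\Gamma(1)$.

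*Step 3: integration.* Put
$$\bar\kappa(s)=E[\kappa\mid U=s],\qquad \zeta(s)=E[(1-\kappa)(v-W)\mid U=s],\qquad h(s)=\int_s^1\frac{\bar\kappa(u)}u\,du,$$
and set $H_t=h(U)$. The function $\Gamma$ is absolutely continuous. By (6), almost everywhere,
$$\Gamma'(s)=\bar\kappa(s)(v-y(s))+\zeta(s)\ge\frac{\bar\kappa(s)}s\Gamma(s)+\zeta(s).$$
Thus $(\Gamma e^h)'\ge\zeta e^h$. Integrate over $[s_0,1]$, discard the nonnegative term $\Gamma(s_0)e^{h(s_0)}$, and let $s_0\downarrow0$. This gives
$$v_t-\Pi_t\ \ge\ E\big[(1-\kappa_t)e^{H_t}(v_t-\Pi_{t+1})\mid\mathcal F_t\big].\tag{7}$$

Fubini's theorem gives $\int_0^1h=\int_0^1\bar\kappa$. Since $0\le h(s)\le\log(1/s)$, integration by parts gives $\int_0^1h^2=2\int_0^1\bar\kappa h$. These identities say that $EH_t=E\kappa$ and $EH_t^2=2E[\kappa H_t]$. They prove (2) with $\mathcal F_t$ in place of $\mathcal G_t$.

*Step 4: iteration.* Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $\eta_1,\dots,\eta_{t-1}$. By independence, (2) and (7) hold given $\mathcal G_t$. Multiply (7) by $\Lambda_{t-1}$, which vanishes when $n_t=0$, and take expectations:
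$$E[\Lambda_{t-1}(v_t-\Pi_t)]\ge E[\Lambda_t(v_t-v_{t+1})]+E[\Lambda_t(v_{t+1}-\Pi_{t+1})].$$
All terms are nonnegative. Iterating from $\Lambda_0=1$ proves (3). ∎

### A.2 Proof of Lemma 2

Give the sellers independent uniform signals $\theta_i$. Put $R=\max_i\theta_i$ and $W=f(R)$, where $f$ is nonincreasing and gives $W$ its prescribed law. Let $R'$ be the largest of $n-1$ signals. A seller with signal $\theta$ quotes
$$\beta(\theta)=E[f(R')\mid R'<\theta].$$
The function $\beta$ is continuous. It equals $f(0+)$ on the possibly empty interval $(0,\theta^*)$ where $f=f(0+)$, and it decreases strictly afterwards.

A seller with signal $\theta$ who quotes $\beta(z)$, with $z>\theta^*$, expects
$$E[f(R');\,R'<z]+E[f(\max(\theta,R'));\,R'>z]\le Ef(R').$$
Equality holds when $z=\theta$. A quote below $\beta(1)=Ef(R')$ does worse.

A quote of at least $f(0+)$ can be accepted only in a tie at $f(0+)$, and then $f(R')=f(0+)$ almost surely. Such a quote therefore pays at most $f(R')$. It pays exactly $f(R')$ when $\theta<\theta^*$.

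So $\beta$ is an equilibrium with payoff $Ef(R')$. The density of $R'$ relative to $R$ is $(n-1)/(nR)$. This density and $f(R)$ are both nonincreasing in $R$, so the rearrangement inequality gives $Ef(R')=\Psi_n(W)$. ∎

### A.3 Proof of Proposition 1

*Upper bound.* Use the construction in A.1, and put $a_t=P(D_t=1\mid\mathcal F_t)$. Periods without a buyer have the lowest value of $y$. Hence $\bar\kappa(s)=\mathbf 1\{s\le a_t\}/n_t$. It follows that $H_t=0$ if $D_t=0$, and $e^{-H_t}=(U/a_t)^{1/n_t}$ if $D_t=1$. Given $\mathcal G_t$ and $D_t=1$, the variable $U/a_t$ is uniform.

Set $R_r=\exp(-H_{\tau_r})$ when $r<N$ and $\tau_r\le T$. Draw the remaining ratios independently with their required laws. The preceding paragraph shows that this is an admissible coupling.

With $J_t=\min(S_t,N-1)$, define
$$\Lambda_t^*=\prod_{r\le J_t}\frac{N-r}{(N-r+1)R_r}=\frac{N-J_t}{N\,Y_{J_t}}.$$
This is a martingale of mean one for $(\mathcal G_{t+1})$, and $\Lambda_t=\Lambda^*_t\mathbf 1\{\tau_N>t\}$. For $t<T$ the coefficient $v_t-v_{t+1}$ is deterministic, so in (3) we may replace $\Lambda_t^*$ by $\Lambda_T^*$. The sum then telescopes to
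$$1-\Pi\ge E[\Lambda_T^*(1-v_{\tau_N})].$$
Hence $\Pi\le E[\Lambda_T^*v_{\tau_N}]$.

*Lower bound.* Fix an admissible coupling. For $0\le r<N$, let $\mathcal H_r$ be generated by $\tau_1,\dots,\tau_{r+1}$, by $R_1,\dots,R_r$, and by $c\,\mathbf 1\{\tau_{r+1}=T+1\}$.

Define $\mathcal H_r$-measurable values $W_r$ backwards from $W_{N-1}=v_{\tau_N}$. On $\{\tau_r=T+1\}$, put $W_{r-1}=c$, which equals $W_r$. On $\{\tau_r\le T\}$, let $W_{r-1}$ be $\Psi_{N-r+1}$ applied to the conditional law of $W_r$ given $\mathcal H_{r-1}$. By induction, $0\le W_r\le v_{\tau_{r+1}}$.

On $\{\tau_r\le T\}$, admissibility says that conditioning on $\mathcal H_{r-1}$ does not change the law of $R_r$. On that event, therefore,
$$W_{r-1}\ge E\Big[\frac{N-r}{(N-r+1)R_r}\,W_r\ \Big|\ \mathcal H_{r-1}\Big].$$
Iterating gives $EW_0\ge E[\Lambda_T^*v_{\tau_N}]$.

It remains to implement $EW_0$. Announce $\mathcal H_0$ at the start. In period $\tau_r\le T$, for $r<N$, give the active sellers the signals of Lemma 2 for the conditional law of $W_r$. Draw these signals independently of everything else given $\mathcal H_{r-1}$ and $W_r$. After that period, announce the signals and $\mathcal H_r$.

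Sellers use the quotes of Lemma 2, which are feasible because $W_r\le v_{\tau_r}$. The last seller quotes the reservation price. Quotes in periods without a buyer are ignored.

Whatever was quoted earlier, a seller who remains after sale $r$ has continuation value $W_r$. Lemma 2 and backward induction show that the strategies are optimal after every history. Each seller expects $EW_0$. ∎

### A.4 Proof of Proposition 2

The thresholds exist by continuity, because $Q_{r+1}\le Q_r$. For an admissible coupling, put $\varphi_r(x)=P(Y_r\le x,\ S_T>r)$. The objective in (4) is
$$E\Big[\frac{\mathbf 1\{S_T\ge N\}}{NY_{N-1}}\Big]=\int_0^\infty\varphi_{N-1}\Big(\frac1{Nz}\Big)\,dz.$$
We have $\varphi_0(x)=Q_1\mathbf 1\{x\ge1\}$. Since $R_r$ is independent of the pair $(Y_{r-1},\mathbf 1\{S_T\ge r\})$,
$$\varphi_r(x)\le\min\{Q_{r+1},\ E\varphi_{r-1}(x/R_r)\}.\tag{8}$$

Now take an event $A$ of probability $Q_1$, independent of the $Y_j$. Consider the rule
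$$\{S_T>r\}=A\cap\{Y_1\le b_1,\dots,Y_r\le b_r\},\qquad 0\le r<N.$$
It gives $\min(S_T,N)$ the required law, and it makes (8) an equality for all $r$ and $x$. By induction, its functions $\varphi_r$ dominate those of every admissible coupling.

The density of $(Y'_1,\dots,Y'_{N-1})$ relative to $(Y_1,\dots,Y_{N-1})$ is $1/(NY_{N-1})$. So the value of this rule is the stated bound.

If buyers arrive consecutively, the rule makes $\tau_1,\dots,\tau_r$ functions of $\mathbf 1_A$ and $Y_1,\dots,Y_{r-1}$. Draw any demand beyond buyer $N$ from its conditional law. The resulting coupling is admissible, and A.3 implements it. ∎

### A.5 Proof of Proposition 3

Take $T=K$, $D_t=1$, $\delta=1$ and $c=1-w$. Identify a bid $b$ with the quote $1-b$. A bidder's surplus is then the corresponding seller's payoff minus $c$. Expected revenue equals
$$K\,Ew-N(\Pi-Ec).$$

Arrival dates are deterministic, so every coupling is admissible, and $J=K$. By rearrangement, (4) is maximized by $c=1-f(Y_K)$. The weight $(N-K)/(NY_K)$ is the density of $Y'_K$ relative to $Y_K$. Hence $\overline\Pi=1-Ef(Y_K')$, and A.3 attains this value.

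Delete one of $N$ uniform variables at random. The $K$th largest of the rest is $Y_{K+1}$ with probability $K/N$, and $Y_K$ otherwise. Thus
$$N(\overline\Pi-Ec)=K\big(Ew-Ef(Y_{K+1})\big),$$
which proves the formula. ∎

### A.6 Proof of Proposition 4

When $c=0$, the numbers $v_t-v_{t+1}$ are nonnegative and sum to one. By (1) and (3),
$$\Pi-V\le\max_{t\le T}\big(P(S_t<N)-E\Lambda_t\big).\tag{9}$$
We use $1-\Lambda\le-\log\Lambda$ and $-\log(1-\kappa)\le\kappa+\kappa^2/(2(1-\kappa))$. For any event $A\subseteq\{S_t<N\}$ they give
$$P(A)-E\Lambda_t\le E\Big[\mathbf 1_A\sum_{u\le t}(\kappa_u-H_u)\Big]+E\Big[\mathbf 1_A\sum_{u\le t}\frac{D_u^2}{2n_un_{u+1}}\Big].\tag{10}$$

The proposition is trivial if $m<4B$, so assume $m\ge4B$. Take $A=\{S_t\le N-m\}$. Whenever $n_u\ge m$,
$$\kappa_u^2\le\frac{D_u^2}{n_un_{u+1}}\le B\Big(\frac1{n_{u+1}}-\frac1{n_u}\Big).$$
So the last term of (10) is at most $B/(2m)$.

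On $A$, the first sum in (10) equals $M=\sum_{u\le t}\mathbf 1\{n_u\ge m\}(\kappa_u-H_u)$. By (2), $EM=0$ and $EM^2\le B/(m-B)$. Therefore
$$E[\mathbf 1_AM]=E[(\mathbf 1_A-\tfrac12)M]\le\tfrac12\sqrt{B/(m-B)}.$$
The two terms total at most $2\sqrt{B/m}$. Since $P(S_t<N)-P(A)=P(N-m<S_t<N)$, the result follows from (9). ∎

### A.7 Proof of Proposition 5

Write $q_d=P(D_1=d)$ and $\mu=ED_1>0$. Extend the i.i.d. sequence beyond $T$. The constant $C$ depends only on the law of $D_1$ and may change from line to line.

*Step 1: random walk estimates.* Put $\gamma(r,n)=\sqrt{P(S_r<n)P(S_r\ge n)}$. For integers $x\ge0$ and $n\ge1$,
$$\sup_rP(S_r=x)\le\frac C{\sqrt{x+1}},\qquad \sum_{r\ge0}P(S_r<n)\le\frac n{1-q_0},\qquad \sum_{r\ge1}\gamma(r,n)\le C\sqrt n.\tag{11}$$

For the first estimate, assume $x\ge1$. If $r\ge x/(2\mu)$, use the concentration bound $\sup_xP(S_r=x)\le C/\sqrt r$ for nonconstant i.i.d. summands [17, Ch. III]. Otherwise Chebyshev's inequality gives $P(S_r\ge x)\le C/x$.

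The second estimate holds because the walk spends an expected $1/(1-q_0)$ periods at each level it visits.

For the third, let $r\le2n/\mu$. The fourth central moment of $S_r$ is then at most $Cn^2$, so $\gamma(r,n)\le\min\{1,Cn/(n-\mu r)^2\}$. These terms sum to at most $C\sqrt n$. For $r>2n/\mu$, we have $P(S_r<n)\le P(S_r<\mu r/2)$. This decays exponentially in $r$ by Chernoff's bound for nonnegative summands.

We now fix $t$ and apply (10) with $A=\{S_t<N\}$.

*Step 2: the last term of (10).* Split according to $D_u=d$ and $n_{u+1}=n$. Twice this term equals
$$\sum_{u\le t}\ \sum_{\substack{d,n\ge1\\ n+d\le N}}\frac{q_dd^2}{n(n+d)}\,P(S_{u-1}=N-n-d)\,P(S_{t-u}<n).$$
Apply the first two estimates in (11), and put $j=n+d$. The expression is at most
$$C\,E[D_1^2]\sum_{j=1}^N\frac1{j\sqrt{N-j+1}}\le C\frac{\log N}{\sqrt N}.$$

*Step 3: the martingale term of (10).* For each power of two $m\le N$, put
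$$M_m=\sum_{u\le t}\mathbf 1\{m\le n_u<2m\}(\kappa_u-H_u).$$
It suffices to show that $E[\mathbf 1_AM_m]\le C/\sqrt N$.

For $u\le t$ and $m\le n<2m$, let $A_{u,n}$ be the event that $u$ is the first period with fewer than $2m$ sellers and that $n_u=n$. These events are disjoint, $A_{u,n}\in\mathcal G_u$, and $M_m=0$ outside their union. By (2), conditional on $A_{u,n}$ the variable $M_m$ has mean zero and variance
$$E\Big[\sum_{s=u}^t\mathbf 1\{m\le n_s<2m\}\kappa_s^2\ \Big|\ A_{u,n}\Big]\le\frac{E[D_1^2]}{m^2}\cdot\frac m{1-q_0}.$$
This expectation involves only demand, so it is computed under the i.i.d. law, whatever the sellers know.

Conditional on $A_{u,n}$, the standard deviation of $\mathbf 1_A$ is $\gamma(t-u+1,n)$. The Cauchy–Schwarz inequality gives
$$E[\mathbf 1_AM_m]\le\frac C{\sqrt m}\sum_{u,n}P(A_{u,n})\,\gamma(t-u+1,n).\tag{12}$$
If $m>N/8$, we are done, since the sum is at most one.

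Let $m\le N/8$, so that $u\ge2$. Paths in $A_{u,n}$ with $n_{u-1}>N/2$ have a demand above $N/4$ while stock remains. By the second estimate in (11), their total probability is at most $CN\,P(D_1>N/4)\le C/N$. For the other paths, the first estimate gives
$$P(A_{u,n},\ n_{u-1}\le N/2)=\sum_{2m\le j\le N/2}P(S_{u-2}=N-j)\,q_{j-n}\le\frac C{\sqrt N}P(D_1\ge2m-n).$$
Sum over $u$ using the third estimate. Then sum over $n$ using $\sum_{n<2m}P(D_1\ge2m-n)\le\mu$. The sum in (12) is at most $C\sqrt{m/N}$, as required. With (9), this proves the upper bound.

*Step 4: the lower bound.* In the balanced market, the gaps $G_1,\dots,G_N$ between arrivals are independent and geometric with parameter $a$. Draw $G_1$ independently of the $Y_j$. For $r<N$, put $n=N-r+1$. Set $G_{r+1}=1$ if $R_r^n\le a$. Otherwise let $G_{r+1}$ be one plus an independent geometric variable. This coupling is admissible.

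Its value in (4) is the probability that $G_1+\dots+G_N\le T$ under the law with density $1/(NY_{N-1})$. Under that law the $R_r$, $r<N$, are independent with distribution functions $x^{n-1}$. Equivalently, each $G_{r+1}$ is independently forced to equal 1 with probability
$$\frac{a^{1-1/n}-a}{1-a}=\Theta(1/n),$$
and is otherwise geometric. The number $Z$ of forced gaps has mean $\Theta(\log N)$ and variance at most its mean. By Chebyshev's inequality, $E\min(Z,\sqrt N)=\Theta(\log N)$.

Given $Z=z$, the probability of selling out is
$$p(z)=P(\mathrm{Bin}(T-z,1-a)\le T-N).$$
Here $p(0)=V$, and
$$p(z+1)-p(z)=(1-a)\,P(\mathrm{Bin}(T-z-1,1-a)=T-N)\ge0.$$
Since $T-N=(1-a)T+O(1)$, the de Moivre–Laplace theorem bounds this increment below by a positive multiple of $N^{-1/2}$ for $z\le\sqrt N$. Proposition 1 now gives $\overline\Pi-V\ge Ep(Z)-p(0)\ge\varepsilon\log N/\sqrt N$. ∎

### A.8 Proof of Proposition 6

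Private information in one late period creates a small rent. The threat of losing it supports higher prices in earlier periods.

*Step 1: an initial announcement.* Put $T'=2\lfloor(T-N^{2/3})/2\rfloor$, and split the first $T'$ periods into consecutive pairs. Announce the number of buyers in each pair and the date of the last of these buyers. That buyer faces $\nu=N-S_{T'}+1$ sellers. Let $\rho=P(S_T\ge N\mid S_{T'})$.

For a suitable constant $\varepsilon>0$, the following hold with probability tending to one.

1. $|S_{T'}-aT'|\le\sqrt N\log N$.
2. Among any $\lceil\sqrt N\rceil$ consecutive buyers in these periods, a fraction at least $\varepsilon$ are alone in their pair.

The first follows from Chebyshev's inequality. The second follows from Chernoff's bound and a union bound, since nonempty pairs independently contain exactly one buyer with a fixed positive probability.

If either condition fails, use full disclosure. Otherwise $\nu\sim aN^{2/3}$ and $0<\rho<1$. The standard binomial estimate
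$$P(\mathrm{Bin}(r,a)=j)\ge\frac1{r+1}\exp\Big(-\frac{(j-ar)^2}{a(1-a)r}\Big),$$
with $r=T-T'$ and $j=\nu-1$, gives $\log(1/\rho)\le CN^{1/3}\log^2N$.

From now on, write an amount $\rho+(1-\rho)x$ simply as $x$. On this scale, the full disclosure equilibrium has expected payoff zero.

*Step 2: the late rent.* When the buyer facing $\nu$ sellers arrives, use Lemma 2 with $W=\mathbf 1\{S_T\ge N\}$. Then disclose everything. The unscaled payoff is $\rho^{1-1/\nu}$, so the scaled payoff is
$$\Delta_\nu=\frac{\rho(\rho^{-1/\nu}-1)}{1-\rho}\ge\frac\rho\nu.$$

*Step 3: earlier buyers.* We define the payoff $\Delta_n$ with $n>\nu$ sellers recursively. Write $\Delta=\Delta_{n-1}$. Quotes are ignored in periods known to have no buyer. In any other period, the next buyer arrives with conditional probability $\alpha$. We have $\alpha=1/2$ in the first period of a pair with one buyer, and $\alpha=1$ otherwise.

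Put $z=\min(1,\Delta/\alpha)$. Privately recommend independent prices $x_i\in[z,1]$ with
$$P(x_i\ge x)^{n-1}=z/x\qquad(z\le x\le1).$$
Publish the recommendations after the period. If anyone disobeyed, switch to the full disclosure equilibrium.

A disobedient quote $x\ge z$ is accepted with probability at most $\alpha z/x$. A quote below $z$ is accepted with probability at most $\alpha$. Disobedience therefore pays at most $\alpha z\le\Delta$. Obedience pays at least $\Delta$, because every recommended price and every continuation value is at least $\Delta$. So this is an equilibrium.

The expected lowest recommendation is
$$\psi_n(z)=z+\int_z^1(z/x)^{n/(n-1)}dx=z\big[1+(n-1)(1-z^{1/(n-1)})\big],$$
which increases in $z$. Hence $\Delta_n=\Delta+(\bar p_n-\Delta)/n$, where $\bar p_n$ is the expected sale price. For a buyer alone in a pair,
$$\bar p_n=\tfrac12\psi_n(\min(1,2\Delta))+\tfrac12\psi_n(\Delta).$$
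For any other buyer, $\bar p_n=\psi_n(\Delta)$.

*Step 4: growth of the rent.* The numbers $\lambda_n=\log(1/\Delta_n)$ are nonincreasing, and $\lambda_\nu\le N^{1/3+o(1)}=o(\nu)$. Uniformly over the arguments used above, we therefore have
$$\psi_n(z)=z[1+(1-o(1))\log(1/z)].$$
Put $\chi_n=5/4$ if the buyer is alone and $\lambda_{n-1}\ge1$, and $\chi_n=1$ otherwise. Since $\frac32\lambda+\frac12-\log2\ge\frac54\lambda$ for $\lambda\ge1$,
$$\frac{\Delta_n}{\Delta_{n-1}}\ge1+(1-o(1))\frac{\chi_n\lambda_{n-1}}n,\qquad\text{and so}\qquad \lambda_n\le\lambda_{n-1}\exp\Big(-(1-o(1))\frac{\chi_n}n\Big).$$

Let $\nu'=\lfloor N/\log N\rfloor$, and suppose $\lambda_{\nu'}\ge1$. Condition 2 and $\sqrt N=o(\nu)$ give
$$\sum_{\nu<n\le\nu'}\frac{\chi_n}n\ge\Big(1+\frac\varepsilon4-o(1)\Big)\frac{\log N}3.$$
Then $\lambda_{\nu'}\le N^{-\varepsilon/12+o(1)}$, a contradiction for large $N$. So $\lambda_{\nu'}<1$, and $\lambda_N\le(\nu'/N)^{1-o(1)}\to0$. Thus $\Delta_N\to1$, uniformly over announcements satisfying conditions 1 and 2. The unscaled profit is at least $\Delta_N$. ∎

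### A.9 Proof of Proposition 7

*Upper bound.* In the notation of A.1, $(se^{h(s)})'=(1-\bar\kappa(s))e^{h(s)}$. So (3) gives
$$\Pi\le1-E\Lambda_1=\lim_{s\downarrow0}se^{h(s)}=\exp\Big(-E\Big[\frac{1-\kappa_1}U\Big]\Big).$$
Now $1-\kappa_1=\frac1N\sum_{r=1}^N\mathbf 1\{D_1<r\}$. By rearrangement, $E[\mathbf 1\{D_1<r\}/U]\ge\int_{Q_r}^1du/u$. This proves the upper bound, and settles the case $Q_N=0$.

*Construction.* Let $Q_N>0$, and let $s$ be uniform with $\min(D_1,N)=k(s):=\#\{r\le N:s\le Q_r\}$. Put
$$y(s)=\prod_{r=1}^N\min(1,Q_r/s)^{1/N},\qquad g(s)=s\,y(s).$$
The function $y$ equals 1 up to $Q_N$ and then decreases strictly. Almost everywhere, $g'=ky/N$ and $(1/y)'=(1-k/N)/g$.

Give the signal $s$ to $k(s)$ sellers chosen uniformly at random. Give the others independent signals with distribution function $g(\cdot)/g(s)$ on $(0,s)$. Sellers are not told whether they were chosen. A seller with signal $\theta$ quotes $y(\theta)$.

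Signals lie in $(0,Q_1]$. The density of being chosen with signal $\theta$ is $k(\theta)/N=g'(\theta)/y(\theta)$. The density of not being chosen, with signal $\theta$ and state $s>\theta$, is $g'(\theta)(1/y)'(s)$.

Weighted by the density of the signal, a quote $y(z)$ with $z\ge\theta$ therefore earns
$$y(z)\Big[\frac{g'(\theta)}{y(\theta)}+g'(\theta)\int_\theta^{\min(z,Q_1)}(1/y)'\Big]=g'(\theta)\frac{y(z)}{y(\min(z,Q_1))}\le g'(\theta).$$
Equality holds at $z=\theta$. Quotes below $y(1)$ do no better.

A higher quote $y(z)$, with $Q_N\le z<\theta$, is accepted only if the seller was chosen and no unchosen seller is cheaper. Its weighted payoff is at most
$$\frac{k(\theta)}N\,y(z)\Big(\frac{g(z)}{g(\theta)}\Big)^{N-k(\theta)}.$$
The logarithmic derivative in $z$ is $[(N-k(\theta))k(z)-(N-k(z))]/(Nz)$. It is nonnegative because $k(z)\ge k(\theta)\ge1$. So this payoff is also at most $g'(\theta)$.

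We have an equilibrium with profit $\int_0^1g'=(Q_1\cdots Q_N)^{1/N}$.

In the balanced markets, $Q_r\ge Q_N\to1/2$ for all $r\le N$. For each fixed $\varepsilon>0$, we also have $Q_r\to1$ uniformly over $r\le(1-\varepsilon)N$. Hence the geometric mean tends to one. ∎

## 5 Numerical Results

The figures below are evaluations of the closed forms.

First let $N=2K-1$, $\delta=1$ and $c=0$. Buyers arrive in consecutive periods, and their total number is $K$ or $N$ with equal probability. The option value is $1/2$. Proposition 2 gives $\overline\Pi=\frac12+\frac12\binom{2K-2}{K-1}4^{1-K}$ with repricing. Proposition 7 gives $\overline\Pi=2^{-(K-1)/N}$ with fixed prices.

| $N$ | 3 | 11 | 101 | limit |
|---|---|---|---|---|
| Repricing | 0.750 | 0.623 | 0.540 | 0.500 |
| Fixed prices | 0.794 | 0.730 | 0.710 | 0.707 |

Suppose instead that the total is $N-1$ or $N$ with equal probability. Then Proposition 2 gives $\overline\Pi\to1-e^{-x}\approx0.813$, where $(1+x)e^{-x}=1/2$. This shows that the first term in Proposition 4 cannot be dropped.

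Finally, let $w$ be uniform in Proposition 3. Then $Ef(Y_{K+1})$ is the probability that, when two independent samples of size $N$ are pooled, more than $K$ of the top $2K$ values come from the first. By symmetry, the auctioneer's guaranteed share of the expected surplus is
$$1-\binom NK^2\Big/\binom{2N}{2K}.$$

| $(N,K)$ | (2,1) | (10,1) | (10,2) | (10,5) | (100,50) |
|---|---|---|---|---|---|
| Guaranteed share | 0.333 | 0.474 | 0.582 | 0.656 | 0.888 |

With one object, the share stays below $1/2$ however many bidders there are. It tends to one when $K$ and $N-K$ both grow.

## 6 Conclusions

The option value is always the lowest equilibrium profit of single-unit sellers. When rejected quotes stay private and demand is binary, formula (4) gives the supremum of their average profit. Under the assumptions of Proposition 5, the two are close in large markets, so no information or pricing advice can raise average profit by much. Publishing rejected quotes, or preventing price revisions, can destroy this conclusion even for Bernoulli demand.

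Some questions remain. With several periods and several buyers per period, we have bounds on $\overline\Pi$ but no exact formula. We have not identified the best constant in Proposition 5. Lemma 1 also relies on a successful price cutter leaving the market, so larger capacities will need a different argument.
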